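# Arbitrarily Tight Equilibrium Certificates for Mean-Field Games in One Forward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-only solver for an entropy-regularized mean-field game turns predicted values into a policy and a population in one rollout. A recent certificate bounds the exploitability of this output without a best-response solve, but can exceed it by an unbounded factor. We show that the factor can be brought arbitrarily close to one within the same forward pass. We construct a non-increasing sequence of certificates, none larger than the existing one. Let $B$ be the range of the accumulated Bellman defect in units of the temperature $\tau$, and let $\rho=\tanh(B/4)$. The certificate of order $k$ exceeds the exploitability by at most $4\tau\operatorname{artanh}(\rho^{k+1})$ and, for $k\ge2$, by at most a factor $1+O_B(k^9\rho^k)$. These estimates allow stochastic transitions and arbitrarily large $B$. Given $B$, they do not depend on the horizon, the numbers of states and actions, or the smallest probability in the model. We also prove two lower bounds. The rate $\rho$ is optimal for the information used, and the memory, about $S^k/k!$ numbers for $S$ states, is asymptotically optimal among continuous forward methods of the same order of accuracy. Finally, the same computation bounds the population error for non-monotone interactions up to a sharp threshold.

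## 1 Introduction

Mean-field games (MFGs) describe a large population through one representative agent and a flow of distributions. Learned solvers produce a candidate equilibrium for a new game without iterating to a fixed point, so the quality of each candidate has to be checked. The usual measure is exploitability, the gain available to an agent who deviates alone. Its exact evaluation runs backward in time, whereas the candidate is generated forward.

Anonymous (2027) proposed a solver, CENO, that avoids the backward computation. It predicts values, rolls out their Gibbs policy, and accumulates a certificate from the Bellman defects along the way. The main theorem of that paper shows that the certificate upper-bounds exploitability. As its authors note, there is no converse: an exact equilibrium can receive a positive certificate. This raises the question studied here. *How closely can exploitability be certified in one forward pass, with memory that does not grow with the horizon?*

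We answer it by scaling all Bellman defects by a complex parameter. Exploitability is holomorphic in this parameter on a strip whose width depends only on the range of the total defect. Its Taylor coefficients can be propagated forward together with the population, and a conformal map turns them into convergent upper bounds. The main technical step controls every coefficient by the second one, uniformly over all games. This yields relative accuracy even when the exploitability is far smaller than the defects suggest. The contributions are the following:

- **Certificates with a converse.** For every defect range $B$ and every $\varepsilon>0$, a forward certificate of order $O_B(\log(2+1/\varepsilon))$ lies between the exploitability and $1+\varepsilon$ times the exploitability (Theorem 1). A randomized version of order two is two-sided at the cost of a constant number of rollouts (Corollary 2).
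- **Population bounds beyond monotonicity.** The same coefficients control the distance to equilibrium whenever the failure of monotonicity is smaller than the temperature (Theorem 3).
- **Optimal rate and memory.** The additive error is optimal for the information used, up to a factor $k+1$ (Theorem 4). No continuous forward method attains the same order with asymptotically less memory (Theorem 5).

## 2 Related Work

The closest result is Theorem 1 of Anonymous (2027), which is implied by the order-zero member of our sequence. Adamczyk et al. (2024) also give first-order residual bounds for soft values. Like us, they treat the defect as the reward of an auxiliary control problem. Bounds quadratic in the Bellman error appear in KL-regularized reinforcement learning, for optimistic values in Zhao et al. (2025) and for pessimistic values in Liu (2026), where the expectation is under the unknown optimal policy. These quadratic expressions can be positive at an exact best response. Li & Huang (2026) certify Nash gaps in extensive-form games without a best response and assess tightness empirically. Smears & Wells (2026) prove error–residual equivalence for MFG partial differential equations, where the error is a norm of the solution. For deterministic transitions the exponentiated soft Bellman equation is linear (Todorov, 2006), so a forward matrix product evaluates exploitability exactly. Theorem 5 rules out an analogue for stochastic transitions. We know of no earlier forward certificate with arbitrary relative accuracy in that setting.

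Several of our tools are borrowed. Approximation from Taylor coefficients in a zero-free region follows Barvinok (2016). The analytic structure resembles that of operator means (Kubo & Ando, 1980) and of the Bergman–Milton bounds for composites (Milton, 2002). Tang et al. (2020) use a different Taylor expansion, in the policy. Lemma A.3 is the classical Akhiezer–Krein $L^1$ approximation argument (Akhiezer, 1956). Lemma A.4 establishes self-concordance in the sense of Bach (2010), and Lemma A.5 uses an exponential energy in the spirit of Kobylanski (2000). Corollary 2 adapts the sketch of Alon et al. (1999). The lower bounds use moment matching (Lepski et al., 1999) and the antipodal argument of DeVore et al. (1989). That noise can compensate for mild non-monotonicity is known for diffusive MFGs (Cirant & Porretta, 2021).

## 3 Preliminaries

### 3.1 Finite-State Games and Exploitability

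We use the model of Anonymous (2027). It has $S$ states, finite action sets, a horizon $H$, an initial law $m_0$, transition kernels $P_h(y\mid x,a)$, and a temperature $\tau>0$. A Markov policy $\pi$ induces a law $\mathbb P_\pi$ on state-action paths. Against a population trajectory $m$, its cost is

$$
\mathcal J_m(\pi)=\mathbb E_\pi\Big[\sum_{h=0}^{H-1}\big(c_h(X_h,A_h)+f_h(X_h,m_h)+\tau\log\pi_h(A_h\mid X_h)\big)+g(X_H)\Big].
$$

When $m_h$ is the law of $X_h$ under $\pi$ for every $h$, the exploitability of $(\pi,m)$ is $\mathcal J_m(\pi)-\min_{\pi'}\mathcal J_m(\pi')$. Such a pair is an equilibrium when this quantity vanishes. We write $P_hv(x,a)=\sum_yP_h(y\mid x,a)v(y)$.

### 3.2 Value Rollout and Bellman Defect

Let $\hat\phi_1,\dots,\hat\phi_{H-1}$ be arbitrary predicted values, and put $\hat\phi_H=g$. Starting from $\hat m_0=m_0$, the rollout computes

$$
\hat Q_h=c_h+f_h(\cdot,\hat m_h)+P_h\hat\phi_{h+1},\qquad
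\bar\phi_h(x)=-\tau\log\sum_ae^{-\hat Q_h(x,a)/\tau},
$$

$$
\hat\pi_h(a\mid x)=e^{(\bar\phi_h(x)-\hat Q_h(x,a))/\tau},\qquad
\hat m_{h+1}=\hat m_hM_h,
$$

where $M_h(x,y)=\sum_a\hat\pi_h(a\mid x)P_h(y\mid x,a)$. The Bellman defect is $r_h=\hat\phi_h-\bar\phi_h$, with $\hat\phi_0:=\bar\phi_0$.

Let $\mathrm{Expl}$ denote the exploitability of $(\hat\pi,\hat m)$, and let $\hat{\mathbb P},\hat{\mathbb E}$ refer to $\hat\pi$. Since $\hat\pi$ is positive, every $\mathbb P_\pi$ is absolutely continuous with respect to $\hat{\mathbb P}$. The theorem we improve states that

$$
\mathrm{Expl}\le C_{\rm CENO}:=\sum_{h=0}^{H-1}\Big(\max_{x\in\operatorname{supp}\hat m_h}r_h(x)-\langle\hat m_h,r_h\rangle\Big).
$$

## 4 Methodology

### 4.1 Forward Construction of the Coefficients

Let $R=\sum_{h<H}r_h(X_h)$, and let $R_+$ and $R_-$ be its largest and smallest values on paths of positive $\hat{\mathbb P}$-probability. Define

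$$
B=\frac{R_+-R_-}{\tau},\qquad R_{\rm mid}=\frac{R_++R_-}{2},\qquad Z=\frac{R-R_{\rm mid}}{\tau B}\in[-\tfrac12,\tfrac12].
$$

If $B=0$, the output is an equilibrium by Lemma A.1, and we set $Z$ and all certificates to zero. For real $t$, let

$$
F(t)=\max_\pi\big\{t\,\mathbb E_\pi Z-\mathrm{KL}(\mathbb P_\pi\|\hat{\mathbb P})\big\},\qquad
\Psi(t)=F(t)-t\,\hat{\mathbb E}Z. \tag{1}
$$

Lemma A.1 gives $\mathrm{Expl}=\tau\Psi(B)$.

Evaluating $F(B)$ is a best-response problem, but the derivatives of $F$ at zero can be obtained during the rollout. For $s\in\mathbb R$ and $v\in\mathbb R^S$, put

$$
T_hv(x)=\log\sum_a\hat\pi_h(a\mid x)e^{P_hv(x,a)},
$$

$$
G_0(s,v)=\langle m_0,v\rangle,\qquad G_{h+1}(s,v)=G_h\big(s,\ sr_h/\tau+T_hv\big). \tag{2}
$$

Lemma A.2 shows that

$$
F(t)=G_H(t/B,0)-tR_{\rm mid}/(\tau B). \tag{3}
$$

The substitution in (2) fixes the origin. Hence the degree-$k$ Taylor polynomial of $G_{h+1}$ at the origin is determined by that of $G_h$ and the data of stage $h$. Its linear part in $v$ is $\langle\hat m_h,v\rangle$, so (2) extends the population update.

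The numbers $R_\pm$ are also computed forward. Set $\ell_0^+=0$ on $\operatorname{supp}m_0$ and, for $y\in\operatorname{supp}\hat m_{h+1}$,

$$
\ell^+_{h+1}(y)=\max\{\ell_h^+(x)+r_h(x):\hat m_h(x)M_h(x,y)>0\}. \tag{4}
$$

Then $R_+=\max\ell_H^+$. Replacing maxima by minima gives $\ell^-_h$ and $R_-$.

### 4.2 Two-Sided Equilibrium Certificates

By Lemma A.2, $F$ is holomorphic on the strip $|\operatorname{Im}t|<\pi$. The map $t=4\operatorname{artanh}\zeta$ sends the unit disc onto this strip, so we may write

$$
F(4\operatorname{artanh}\zeta)=\sum_{n\ge1}a_n\zeta^n,\qquad
\Psi(4\operatorname{artanh}\zeta)=\sum_{n\ge2}b_n\zeta^n,\qquad V=F''(0).
$$

The coefficients of index at most $k$ are determined by the first $k$ derivatives of $F$ at zero. In particular, $a_1=4\hat{\mathbb E}Z$. The number $V$ is the part of the variance of $Z$ that is due to the choice of actions; see (10).

For $t>0$ and $\rho=\tanh(t/4)$, define

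$$
U_k(t)=\sum_{n=1}^k\frac{\rho^n-\rho^{2k+2-n}}{1-\rho^{2k+2}}\,a_n-\frac{a_1t}{4}+2\operatorname{artanh}(\rho^{k+1})\qquad(k\ge0),
$$

$$
\tilde U_k(t)=\sum_{n=2}^kb_n\rho^n+256\,V\sum_{n>k}n^9\rho^n\qquad(k\ge2),
$$

$$
U_{\rm var}(t)=\frac V{16}\,(e^{4t}-1-4t).
$$

Let $\Psi_k(t)$ be the minimum of $U_0(t),\dots,U_k(t)$ and, when $k\ge2$, also of $\tilde U_2(t),\dots,\tilde U_k(t)$ and $U_{\rm var}(t)$. Put $\Psi_k(0)=0$. The **certificate of order $k$** is

$$
C^{(k)}=\tau\Psi_k(B).
$$

**Theorem 1 (Arbitrarily Tight Equilibrium Certificate).** *Consider any instance and any predicted values with $B>0$, and let $\rho=\tanh(B/4)$.*

1. *The certificates are valid and nested:*
$$
\mathrm{Expl}\le\dots\le C^{(2)}\le C^{(1)}\le C^{(0)}\le C_{\rm CENO}.
$$
2. *For every $k\ge0$,*
$$
C^{(k)}-\mathrm{Expl}\le4\tau\operatorname{artanh}(\rho^{k+1}).
$$
3. *For every $k\ge2$, we have $C^{(k)}\le(1+\varepsilon_k(B))\,\mathrm{Expl}$, where*
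$$
\varepsilon_k(B)=\min\Big\{e^{4B}-1,\ \frac{1024(1+2B)}{B^2}\sum_{n>k}n^9\rho^n\Big\}.
$$
4. *For $k\ge1$, one forward pass computes $C^{(0)},\dots,C^{(k)}$ while carrying $\binom{S+k+1}{k}+2S$ real numbers between stages. The work per stage is polynomial in this number and in the number of actions.*

The proof is given in Appendices A.1–A.5. For fixed $B$ we have $\varepsilon_k(B)=O_B(k^9\rho^k)$. For fixed $k$ we have $\varepsilon_k(B)=O_k(B^{k-1})$ as $B\to0$. No monotonicity is assumed.

In particular, $C^{(2)}$ vanishes exactly when the output is an equilibrium. For example, suppose that actions do not affect transitions. Then $\mathrm{Expl}=C^{(2)}=0$ for all predictions, whereas $C_{\rm CENO}>0$ as soon as one defect is non-constant on the reachable states.

The bound $U_{\rm var}$ needs only $B$ and $V$, and $V$ can be estimated without storing a matrix.

**Corollary 2 (A Converse at Rollout Cost).** *Let $\varepsilon,\delta\in(0,1)$ and $q=\lceil8\varepsilon^{-2}\log(2/\delta)\rceil$. A randomized forward pass, carrying $O(qS)$ numbers and doing the work of $O(q)$ rollouts, returns $\tilde C\le C_{\rm CENO}$ such that, with probability at least $1-\delta$,*

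$$
\mathrm{Expl}\le\tilde C\le\frac{1+\varepsilon}{1-\varepsilon}\,e^{4B}\,\mathrm{Expl}.
$$

The proof is given in Appendix A.5.

### 4.3 Population-Level Guarantees Beyond Monotonicity

The coefficients bound $\Psi(t)$ for every $t>0$. Evaluating the bound at some $t>B$ leaves room to absorb a non-monotone interaction. For two population trajectories, write

$$
\mathcal M(m,m')=\sum_{h<H}\big\langle m_h-m_h',\,f_h(\cdot,m_h)-f_h(\cdot,m_h')\big\rangle.
$$

**Theorem 3 (Population-Level Certificate).** *Suppose that, for some $0\le\lambda<\tau$ and all trajectories $m,m'$,*

$$
\mathcal M(m,m')\ge-\lambda\max_h\|m_h-m'_h\|_1^2. \tag{5}
$$

*Then every equilibrium $(\pi^\star,m^\star)$ and every $k\ge0$ satisfy*

$$
\max_h\|\hat m_h-m_h^\star\|_1^2\le2\,\Psi_k\Big(\frac{\tau B}{\tau-\lambda}\Big).
$$

*For every $\lambda>\tau$, some game satisfying (5) has a prediction with $B=0$ and an equilibrium with $m^\star\ne\hat m$.*

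Monotone games have $\lambda=0$. The right-hand side is then $2C^{(k)}/\tau$, which sharpens the computable bound $2C_{\rm CENO}/\tau$ from Theorem 2 of Anonymous (2027). The proof, in Appendix A.6, refines their comparison argument.

## 5 Optimality

### 5.1 Rate of Convergence

We first ask whether the same coefficients could be used more efficiently.

**Theorem 4 (Optimal Rate).** *Fix $k\ge1$ and $B>0$. Let $C$ be a valid upper bound on exploitability that depends only on $\tau$, the vectors $\hat m_h,r_h,\ell_h^\pm$, and the degree-$k$ Taylor polynomials of $G_0,\dots,G_H$. Over instances with $H=2$ and defect range $B$,*

$$
\sup\,(C-\mathrm{Expl})\ge\frac{4\tau}{k+1}\operatorname{artanh}(\rho^{k+1}),\qquad\rho=\tanh(B/4).
$$

Thus part 2 of Theorem 1 is optimal up to the factor $k+1$. Since $\mathrm{Expl}\le\tau B$, the geometric rate in part 3 is optimal too. The proof is given in Appendix A.7.

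### 5.2 Memory

The next bound is not restricted to Taylor coefficients. A *forward estimator with memory $n$* knows $S,H,\tau,m_0$. It reads the stage data

$$
\big(P_h,\ c_h,\ f_h(\cdot,\hat m_h),\ \hat\phi_h,\ \hat\phi_{h+1},\ \hat m_h\big)
$$

once, in increasing order of $h$, and then outputs a number. Between stages it retains only a vector in $\mathbb R^n$. This vector must depend continuously on the data read so far, as long as the zero patterns of $m_0$ and the kernels stay fixed. Continuity prevents packing many real numbers into one. Both $C_{\rm CENO}$ and $C^{(k)}$ are forward estimators.

**Theorem 5 (Optimal Memory).** *For $S\ge4$ and $k\ge2$ there is a horizon $H$ with the following property. For every $\beta\in(0,1]$, every forward estimator $C$ with memory $n<\binom{S+k-4}{k}$ satisfies*

$$
|C-\mathrm{Expl}|\ge\tau\Big(\frac{\beta}{10^4S^2}\Big)^k
$$

*on some two-action instance and prediction with $B\le\beta$.*

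The proof is given in Appendix A.8. On the same instances, $C^{(k)}$ has error $O(\tau\beta^{k+1})$. For fixed $k$, the least memory that achieves this order at all horizons is therefore $(1+o(1))S^k/k!$ as $S\to\infty$.

Letting $k\to\infty$ shows that, for $S\ge5$, no forward estimator with horizon-independent memory is exact. An exact best-response value is thus unavailable in this model, although Theorem 1 approaches it to any accuracy.

## 6 Conclusion

Exploitability can be certified to any relative accuracy during the rollout, with guarantees governed only by the range of the total Bellman defect. The geometric rate and the leading memory requirement are optimal in the senses of Section 5.

The results are theoretical, assume exact arithmetic, and have not been tested as training objectives. They concern the forward-only setting. When the stages can be revisited in reverse, an exact best response costs about as much as a rollout, and so about as much as $C_{\rm CENO}$. High orders are expensive, and convergence is slow for large $B$ because $1-\rho\sim2e^{-B/2}$. The factor $256n^9$ is not optimized. We leave open the factor $k+1$ between Theorems 1 and 4, and whether memory polynomial in $S$ and $1/\varepsilon$ suffices for relative error $\varepsilon$ at fixed $B$.

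## A Theoretical Appendix

All random variables live on the finite set of paths of positive $\hat{\mathbb P}$-probability. Let $\mathcal F_h$ be generated by $(X_0,A_0,\dots,X_h)$, and let $\mathcal G_h$ be generated by $\mathcal F_h$ and $A_h$. We write $\operatorname{Log}$ for the principal logarithm.

### A.1 Cost Identity

**Lemma A.1.** *For every policy $\pi$,*

$$
\mathcal J_{\hat m}(\pi)=\langle m_0,\hat\phi_0\rangle-\mathbb E_\pi R+\tau\,\mathrm{KL}(\mathbb P_\pi\|\hat{\mathbb P}). \tag{6}
$$

*Consequently, $\mathrm{Expl}=\tau\Psi(B)$.*

*Proof.* The definitions of $\hat\pi_h$ and $r_h$ give

$$
c_h+f_h(\cdot,\hat m_h)=\hat\phi_h-P_h\hat\phi_{h+1}-r_h-\tau\log\hat\pi_h.
$$

Insert this into the cost. The value terms telescope in expectation, and $\hat\phi_H$ cancels $g$. The sum of the terms $\log(\pi_h/\hat\pi_h)$ is the log-likelihood ratio of the path. This proves (6). Subtract (6) from its value at $\hat\pi$ and maximize over $\pi$ to obtain the second claim. □

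### A.2 Holomorphic Extension

Assume $B>0$. For complex $t$, consider the recursion

$$
Y_H=tZ,\qquad W_h=\hat{\mathbb E}[Y_{h+1}\mid\mathcal G_h],\qquad
Y_h=\operatorname{Log}\hat{\mathbb E}[e^{W_h}\mid\mathcal F_h]. \tag{7}
$$

It is used only in the analysis.

**Lemma A.2.** *On $|\operatorname{Im}t|<\pi$, all $Y_h$ and $W_h$ are well defined and holomorphic. They vanish at $t=0$, and their imaginary parts are at most $|\operatorname{Im}t|/2$ in absolute value. For real $t$, we have $F(t)=\hat{\mathbb E}Y_0$, and (3) holds.*

*Proof.* Put $\vartheta=|\operatorname{Im}t|/2<\pi/2$. The terminal variable satisfies $|\operatorname{Im}Y_H|\le\vartheta$. Averaging preserves this bound, so it passes from $Y_{h+1}$ to $W_h$. The values of $e^{W_h}$ then lie in the convex set $\{z\ne0:|\arg z|\le\vartheta\}$, and so does their conditional mean. This set lies in the open right half-plane, where $\operatorname{Log}$ is holomorphic. Backward induction proves the first assertions.

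Now let $t$ be real. Set $u_H=0$ and $u_h=tr_h/(\tau B)+T_hu_{h+1}$. By backward induction,

$$
Y_h=\frac t{\tau B}\Big(\sum_{j<h}r_j(X_j)-R_{\rm mid}\Big)+u_h(X_h),
$$

and $W_h-Y_h=P_hu_{h+1}(X_h,A_h)-T_hu_{h+1}(X_h)$. Hence

$$
\pi_h^t=\hat\pi_h\,e^{P_hu_{h+1}-T_hu_{h+1}}
$$

is a Markov policy whose likelihood ratio to $\hat\pi_h$ is $e^{W_h-Y_h}$.

All policies share the transition kernels, so $\mathbb E_\pi Y_{h+1}=\mathbb E_\pi W_h$. Telescoping gives

$$
t\,\mathbb E_\pi Z-\mathrm{KL}(\mathbb P_\pi\|\hat{\mathbb P})=\hat{\mathbb E}Y_0-\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^t}).
$$

Thus $F(t)=\hat{\mathbb E}Y_0$. Finally, (2) shows that $G_h(t/B,u_h)$ does not depend on $h$. Therefore $G_H(t/B,0)=\langle m_0,u_0\rangle$, which gives (3). □

We use $F=\hat{\mathbb E}Y_0$ to extend $F$ and $\Psi$ to the strip. Differentiating (7) at zero gives $F'(0)=\hat{\mathbb E}Z$.

### A.3 Additive Error

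**Lemma A.3.** *Let $\Phi(\zeta)=\sum_{n\ge1}a_n\zeta^n$ be holomorphic on the unit disc, with real coefficients and $|\operatorname{Im}\Phi|\le\pi/2$. For $N\ge1$ and $0<\rho<1$, put $\omega_n=(\rho^n-\rho^{2N-n})/(1-\rho^{2N})$. Then*

$$
\Big|\Phi(\rho)-\sum_{n=1}^{N-1}\omega_na_n\Big|\le2\operatorname{artanh}(\rho^N).
$$

*Proof.* Replacing $\Phi(\zeta)$ by $\Phi(s\zeta)$ and letting $s\uparrow1$, we may assume that $\Phi$ is holomorphic near the closed disc. Since $\operatorname{Im}\Phi(e^{i\theta})=\sum_na_n\sin n\theta$, the difference to be bounded equals

$$
\frac2\pi\int_0^\pi\operatorname{Im}\Phi(e^{i\theta})K(\theta)\,d\theta,\qquad
K(\theta)=\sum_{n\ge1}\rho^n\sin n\theta-\sum_{n=1}^{N-1}\omega_n\sin n\theta.
$$

The weights satisfy $\omega_0=1$, $\omega_N=0$, and $(1+\rho^2)\omega_n=\rho(\omega_{n-1}+\omega_{n+1})$. Multiplication by $1-2\rho\cos\theta+\rho^2$ therefore turns the first sum into $\rho\sin\theta$ and the second into $\rho\sin\theta-\rho\omega_{N-1}\sin N\theta$. Hence

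$$
K(\theta)=\frac{\rho\,\omega_{N-1}\sin N\theta}{1-2\rho\cos\theta+\rho^2},
$$

which has the sign of $\sin N\theta$. The Fourier series of this sign is $\frac4\pi\sum_{j\text{ odd}}j^{-1}\sin jN\theta$. Parseval's identity gives

$$
\int_0^\pi|K(\theta)|\,d\theta=2\sum_{j\text{ odd}}\frac{\rho^{jN}}j=2\operatorname{artanh}(\rho^N).
$$

The bound on $\operatorname{Im}\Phi$ finishes the proof. □

### A.4 Relative Error

We first compare $\Psi$ with $V$ on the real axis. We then bound all higher coefficients by $V$.

**Lemma A.4 (Curvature comparison).** *For real $t$, $|F'''(t)|\le4F''(t)$. For $t>0$,*

$$
\frac{Vt^2}{2+4t}\le\Psi(t)\le U_{\rm var}(t)\le e^{4t}\Psi(t). \tag{8}
$$

*Proof.* Write $\mathbb E_t$ for expectation under $\pi^t$, and use primes for derivatives in $t$. Differentiating (7) gives $Y_h'=\mathbb E_t[Z\mid\mathcal F_h]$ and $W_h'=\mathbb E_t[Z\mid\mathcal G_h]$.

Put $D_h=W_h'-Y_h'$. These variables are some of the increments of the Doob martingale of $Z$ along $\mathcal F_0\subset\mathcal G_0\subset\mathcal F_1\subset\cdots$. In particular, they are orthogonal and $|D_h|\le1$. Two further differentiations give

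$$
Y_h''=\mathbb E_t[W_h''+D_h^2\mid\mathcal F_h],\qquad
Y_h'''=\mathbb E_t[W_h'''+3D_hW_h''+D_h^3\mid\mathcal F_h].
$$

Let $\nu_h=\mathbb E_t[D_h^2\mid\mathcal F_h]$, $\Gamma=\sum_h\nu_h$, and $D=\sum_hD_h$. Then $W_h''=\mathbb E_t[\sum_{j>h}\nu_j\mid\mathcal G_h]$. Also, $\mathbb E_t[D_h\nu_j]=0$ for $j\le h$. It follows that

$$
F''=\mathbb E_t\Gamma=\mathbb E_tD^2,\qquad
F'''=\sum_h\mathbb E_tD_h^3+3\,\mathbb E_t[D\Gamma]. \tag{9}
$$

By conditional orthogonality, $\mathbb E_t[\sum_{j\ge h}\nu_j\mid\mathcal F_h]\le\operatorname{Var}_t(Z\mid\mathcal F_h)\le\frac14$. Therefore

$$
\mathbb E_t\Gamma^2\le2\sum_h\mathbb E_t\Big[\nu_h\sum_{j\ge h}\nu_j\Big]\le\tfrac12F''.
$$

Cauchy–Schwarz in (9) yields $|F'''|\le(1+3/\sqrt2)F''\le4F''$.

By Grönwall's inequality, $Ve^{-4s}\le F''(s)\le Ve^{4s}$ for $s\ge0$. Since $\Psi(t)=\int_0^t(t-s)F''(s)\,ds$,

$$
\frac V{16}(e^{-4t}-1+4t)\le\Psi(t)\le U_{\rm var}(t).
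$$

The first inequality in (8) follows from $e^{-y}-1+y\ge y^2/(2+y)$, which for $y\ge0$ is equivalent to $\tanh(y/2)\le y/2$. For the last inequality,

$$
e^{4t}\Psi(t)\ge V\int_0^tse^{4s}\,ds\ge V\int_0^t(t-s)e^{4s}\,ds=U_{\rm var}(t).\qquad\square
$$

From now on $D_h$ is evaluated at $t=0$. With $Z_h=\hat{\mathbb E}[Z\mid\mathcal F_h]$, we have

$$
D_h=\hat{\mathbb E}[Z\mid\mathcal G_h]-Z_h,\qquad V=\sum_h\hat{\mathbb E}D_h^2. \tag{10}
$$

**Lemma A.5 (Uniform coefficient bound).** *For every $n\ge3$, $|b_n|\le256\,n^9V$.*

*Proof.* Fix $L>1$ and put $s=(L-1)/(L+1)$. Evaluate (7) at $t=4\operatorname{artanh}(se^{i\theta})$, write $x=\operatorname{Re}t$, and let $\operatorname{Av}$ denote the average over $\theta\in[0,2\pi]$. Since $e^{t/2}=(1+\zeta)/(1-\zeta)$ at $\zeta=se^{i\theta}$, we have $|x|\le2\log L$.

By Lemma A.2, $w_h=e^{W_h}$ is a holomorphic function of $\zeta$ on the unit disc, with positive real part and value one at the origin. By the Herglotz representation, it is an average of functions $(1+e^{i\alpha}\zeta)/(1-e^{i\alpha}\zeta)$. On our circle this gives

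$$
\operatorname{Re}w_h\ge1/L,\qquad|w_h|\le L. \tag{11}
$$

The same bounds hold for $\mu_h=\hat{\mathbb E}[w_h\mid\mathcal F_h]=e^{Y_h}$. Define

$$
\sigma_h^2=\hat{\mathbb E}\big[|w_h-\mu_h|^2\mid\mathcal F_h\big],\qquad d_h^2=\hat{\mathbb E}[D_h^2\mid\mathcal F_h].
$$

**The energy.** Consider

$$
I_h=\operatorname{Av}\hat{\mathbb E}\,e^{2\operatorname{Re}(Y_h-tZ_h)},\qquad
I_h^+=\operatorname{Av}\hat{\mathbb E}\,e^{2\operatorname{Re}(W_h-t(Z_h+D_h))}.
$$

Clearly $I_H=1$. The function $Y_0-tZ_0$ is holomorphic in $\zeta$ and vanishes at zero, so its circular mean is zero. Jensen's inequality gives $I_0\ge1$. Jensen's inequality conditional on $\mathcal G_h$ gives $I_{h+1}\ge I_h^+$. Consequently,

$$
\sum_{h<H}(I_h^+-I_h)\le I_H-I_0\le0. \tag{12}
$$

**The change at an action step.** We use $e^{-y}\ge1-y$, the identity $\hat{\mathbb E}[D_h\mid\mathcal F_h]=0$, and the bound $\big||w_h|^2-|\mu_h|^2\big|\le2L|w_h-\mu_h|$. Together with Cauchy–Schwarz, they give

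$$
\begin{aligned}
\hat{\mathbb E}\big[|w_h|^2e^{-2xD_h}\mid\mathcal F_h\big]-|\mu_h|^2
&\ge\sigma_h^2-2x\,\hat{\mathbb E}\big[(|w_h|^2-|\mu_h|^2)D_h\mid\mathcal F_h\big]\\
&\ge\sigma_h^2-4|x|L\sigma_hd_h\\
&\ge\tfrac12\sigma_h^2-8x^2L^2d_h^2.
\end{aligned}
$$

Multiply by $e^{-2xZ_h}\in[L^{-2},L^2]$ and average to obtain

$$
I_h^+-I_h\ge\frac1{2L^2}\operatorname{Av}\hat{\mathbb E}\sigma_h^2-32L^4(\log L)^2\,\hat{\mathbb E}D_h^2.
$$

Summing over $h$ and using (10) and (12),

$$
\sum_h\operatorname{Av}\hat{\mathbb E}\sigma_h^2\le64L^6(\log L)^2V. \tag{13}
$$

**The coefficients.** Telescoping (7) gives

$$
\Psi(t)=\hat{\mathbb E}[Y_0-Y_H]=\sum_h\hat{\mathbb E}[\operatorname{Log}\mu_h-\operatorname{Log}w_h].
$$

On the convex half-plane $\operatorname{Re}z\ge1/L$, the second derivative of $\operatorname{Log}$ has modulus at most $L^2$. By (11), we may expand $\operatorname{Log}w_h$ around $\mu_h$ within this half-plane. The linear term has conditional mean zero, so (13) implies

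$$
\operatorname{Av}|\Psi(t)|\le\frac{L^2}2\sum_h\operatorname{Av}\hat{\mathbb E}\sigma_h^2\le32L^8(\log L)^2V.
$$

Cauchy's formula gives $|b_n|\le32s^{-n}L^8(\log L)^2V$. Take $L=n$. Then $s^{-n}=e^{2n\operatorname{artanh}(1/n)}$ decreases in $n$ and equals $8$ at $n=3$. Since $(\log n)^2\le n$, the lemma follows. □

### A.5 Proof of the Equilibrium Certificates

**Proof of Theorem 1.** Let $t>0$ and $\rho=\tanh(t/4)$. By Lemma A.2, the function $\Phi(\zeta)=F(4\operatorname{artanh}\zeta)$ satisfies the hypotheses of Lemma A.3. With $N=k+1$, that lemma gives

$$
0\le U_k(t)-\Psi(t)\le4\operatorname{artanh}(\rho^{k+1}). \tag{14}
$$

For $k\ge2$, Lemma A.5 and the first inequality of (8) give

$$
0\le\tilde U_k(t)-\Psi(t)\le512V\sum_{n>k}n^9\rho^n
\le\frac{1024(1+2t)}{t^2}\,\Psi(t)\sum_{n>k}n^9\rho^n. \tag{15}
$$

Together with (8), these show that $\Psi\le\Psi_k$ on $[0,\infty)$. The functions $\Psi_k$ are non-increasing in $k$ by definition.

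Now take $t=B$ and use $\mathrm{Expl}=\tau\Psi(B)$. Since $2\operatorname{artanh}\rho=B/2$,

$$
C^{(0)}=\tau B\big(\tfrac12-\hat{\mathbb E}Z\big)=R_+-\hat{\mathbb E}R\le C_{\rm CENO}.
$$

This proves part 1. Part 2 follows from (14), and part 3 follows from (8) and (15).

For part 4, store the vectors $\ell_h^\pm$ from (4), extended by zero outside $\operatorname{supp}\hat m_h$, and the degree-$k$ Taylor polynomial of $G_h$. This polynomial has $S+1$ variables and therefore $\binom{S+k+1}k$ coefficients. The update (2) takes polynomially many additions and multiplications of truncated power series. At the end, (3) supplies the derivatives of $F$ that define the certificates. The infinite sum in $\tilde U_k$ is an explicit rational function of $\rho$. □

**Proof of Corollary 2.** Let $\xi_h(x,a)$ be independent standard Gaussian variables. Propagate a signed row vector by $\eta_0=0$ and

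$$
\eta_{h+1}=\eta_hM_h+\sum_{x,a}\xi_h(x,a)\sqrt{\hat m_h(x)\hat\pi_h(a\mid x)}\,\big(P_h(\cdot\mid x,a)-M_h(x,\cdot)\big).
$$

Accumulate $\sum_{h<H}\langle\eta_h,r_h\rangle$, and compute $B$ and $C^{(0)}$ alongside. If $B=0$, return zero. Otherwise, divide the accumulated sum by $\tau B$ and call the result $\Xi$.

Put $v_h(y)=\hat{\mathbb E}[\sum_{j\ge h}r_j(X_j)\mid X_h=y]$ on reachable states. By the Markov property, $D_h$ is the following function of $(X_h,A_h)$:

$$
D_h(x,a)=\frac{P_hv_{h+1}(x,a)-M_hv_{h+1}(x)}{\tau B}.
$$

Unrolling the recursion shows that the coefficient of $\xi_h(x,a)$ in $\Xi$ is $\sqrt{\hat m_h(x)\hat\pi_h(a\mid x)}\,D_h(x,a)$. By (10), $\Xi$ is a centered Gaussian variable of variance $V$.

Run $q$ independent copies, and let $\hat V$ be the mean of their squares. For $0<\varepsilon<1$, we have $\Pr(|\chi_q^2/q-1|\ge\varepsilon)\le2e^{-q\varepsilon^2/8}$ (Wainwright, 2019, Example 2.11). Hence $|\hat V-V|\le\varepsilon V$ with probability at least $1-\delta$. On this event, (8) proves the claim for

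$$
\tilde C=\min\Big\{C^{(0)},\ \frac{\tau\hat V(e^{4B}-1-4B)}{16(1-\varepsilon)}\Big\}.\qquad\square
$$

### A.6 Population-Level Guarantee

**Proof of Theorem 3.** Let $\mathbb P^\star$ be the equilibrium path law, and put

$$
K_1=\mathrm{KL}(\hat{\mathbb P}\|\mathbb P^\star),\qquad K_2=\mathrm{KL}(\mathbb P^\star\|\hat{\mathbb P}),\qquad\delta=\max_h\|\hat m_h-m^\star_h\|_1.
$$

The proof of (6) applies to any fixed population. Apply it to $m^\star$ and its exact soft Bellman values, whose defects vanish. It shows that $\mathbb P^\star$ is the path law of their Gibbs policy and that

$$
\mathcal J_{m^\star}(\hat\pi)-\mathcal J_{m^\star}(\pi^\star)=\tau K_1.
$$

Changing the population changes only the interaction costs. Therefore

$$
\mathcal J_{\hat m}(\hat\pi)-\mathcal J_{\hat m}(\pi^\star)=\mathcal M(\hat m,m^\star)+\tau K_1.
$$

By (6), the left-hand side equals $\mathbb E^\star R-\hat{\mathbb E}R-\tau K_2$.

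Let $\kappa=\tau/(\tau-\lambda)\ge1$, and use $\pi^\star$ as a competitor in (1):

$$
\Psi(\kappa B)\ge\frac\kappa\tau(\mathbb E^\star R-\hat{\mathbb E}R)-K_2
=\frac\kappa\tau\mathcal M(\hat m,m^\star)+\kappa K_1+(\kappa-1)K_2.
$$

Data processing and Pinsker's inequality give $K_1,K_2\ge\delta^2/2$. With (5),

$$
\Psi_k(\kappa B)\ge\Psi(\kappa B)\ge\Big(\kappa-\frac{\kappa\lambda}\tau-\frac12\Big)\delta^2=\frac{\delta^2}2.
$$

For sharpness, take $H=2$ and states $\pm1$, and let each action select the next state. Let the only nonzero cost be $f_1(x,m)=-\lambda x\mu(m)$, where $\mu(m)=m(1)-m(-1)$. Then $\mathcal M(m,m')=-\lambda\|m_1-m_1'\|_1^2$, so (5) holds. Equilibria correspond to solutions of $\mu=\tanh(\lambda\mu/\tau)$, and there are three when $\lambda>\tau$. The exact values of one equilibrium give $B=0$ and a population different from the other two. □

### A.7 Lower Bound on the Rate

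Any positive policy $\hat\pi$ and any defects with $r_0=0$ can be realized, for any kernels. Indeed, take

$$
f_h=0,\qquad g=0,\qquad\hat\phi_h=0,\qquad c_h(x,a)=-\tau\log\hat\pi_h(a\mid x)-r_h(x). \tag{16}
$$

Then $\bar\phi_h=-r_h$, and the Gibbs policy is $\hat\pi$. We may therefore specify instances by their kernels, policies and defects.

For $N\ge2$ and $\alpha\in(0,\pi)$, define

$$
\theta_l=\frac{2\pi l+\alpha}N,\qquad q_l(\alpha)=\frac{1-\cos\theta_l}2\in(0,1),\qquad l=1,\dots,N.
$$

The average of the $q_l(\alpha)$ is $1/2$. For real $y$ and $\zeta=\tanh(y/4)$,

$$
q_le^{y/2}+(1-q_l)e^{-y/2}=\frac{|1-\zeta e^{i\theta_l}|^2}{1-\zeta^2}.
$$

Since $\prod_l(1-\zeta e^{i\theta_l})=1-\zeta^Ne^{i\alpha}$, we obtain

$$
\begin{aligned}
\Lambda_{N,\alpha}(y)&:=\frac1N\sum_l\log\big(q_le^{y/2}+(1-q_l)e^{-y/2}\big)\\
&=\frac1N\log(1-2\zeta^N\cos\alpha+\zeta^{2N})-\log(1-\zeta^2).
\end{aligned}\tag{17}
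$$

In particular, the Taylor coefficients of $\Lambda_{N,\alpha}$ of degree below $N$ do not depend on $\alpha$.

**Proof of Theorem 4.** Let $N=k+1$ and $H=2$. Start uniformly on states $1,\dots,N$. Two actions lead to absorbing states $+$ and $-$, and the policy at $l$ chooses $+$ with probability $q_l(\alpha)$. Set $r_1(\pm)=\pm\tau B/2$ and all other defects to zero. Then

$$
G_1(s,v)=\frac{v_++v_-}2+\Lambda_{N,\alpha}(v_+-v_-),\qquad G_2(s,v)=G_1(s,\ sr_1/\tau+v).
$$

All the information available to $C$ is thus independent of $\alpha$, whereas $\mathrm{Expl}=\tau\Lambda_{N,\alpha}(B)$.

Extend (17) to $\alpha\in\{0,\pi\}$ by continuity. Validity as $\alpha\uparrow\pi$ forces $C\ge\tau\Lambda_{N,\pi}(B)$. Letting $\alpha\downarrow0$, the supremum of $C-\mathrm{Expl}$ is at least

$$
\tau\big(\Lambda_{N,\pi}(B)-\Lambda_{N,0}(B)\big)=\frac{4\tau}N\operatorname{artanh}(\rho^N).\qquad\square
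$$

### A.8 Lower Bound on the Memory

**Proof of Theorem 5.** We encode a polynomial in the early stages and evaluate it through the defect of the last stage.

Put $d=S-3$. Let $\mathcal H$ be the space of real homogeneous polynomials of degree $k$ in $d$ variables, with the supremum norm on $[-1,1]^d$. Its dimension is $\binom{S+k-4}k$.

**Representation by powers of linear forms.** Let $p\in\mathcal H$ have norm one, and write $p(v)=\sum_{i\in[d]^k}p_iv_{i_1}\cdots v_{i_k}$ with symmetric coefficients. For each of the $J=(2d)^k$ indices $j=(i,\epsilon)\in[d]^k\times\{\pm1\}^k$, put $z_j=\frac1k\sum_{b=1}^k\epsilon_be_{i_b}$, where the $e_i$ are the coordinate vectors. Then $\|z_j\|_1\le1$. The polarization identities read

$$
p_i=\frac{k^k}{2^kk!}\sum_\epsilon\epsilon_1\cdots\epsilon_k\,p(z_{i,\epsilon}),\qquad
v_{i_1}\cdots v_{i_k}=\frac{k^k}{2^kk!}\sum_\epsilon\epsilon_1\cdots\epsilon_k\,(z_{i,\epsilon}\cdot v)^k.
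$$

The first gives $|p_i|\le e^k$. Hence the numbers $\gamma_j(p)=e^{-2k}(k^k/k!)\,p_i\,\epsilon_1\cdots\epsilon_k$ lie in $[-1,1]$, and they are linear in $p$. The second identity gives

$$
\frac1J\sum_j\gamma_j(p)(z_j\cdot v)^k=\frac{p(v)}{(e^2d)^k}. \tag{18}
$$

**The instances.** There are a waiting state, a decision state, and absorbing states $0,1,\dots,d$. The agent starts in the waiting state. Outside the decision state, both actions have the same transitions and the policy is uniform.

List the $2Jk$ triples $(j,\pm,l)$, with $1\le l\le k$, in a fixed order, one for each stage $h=0,\dots,2Jk-1$. Give them the positive weights

$$
\frac{1\pm\gamma_j(p)/2}{2Jk},
$$

which sum to one. At stage $h$, a waiting agent moves to the decision state with probability equal to the current weight divided by the sum of the current and later weights. Otherwise it keeps waiting. Each triple is thus selected with probability equal to its weight.

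An agent selected for $(j,\pm,l)$ decides at the next stage. Its first action leads to state $i\in[d]$ with probability $\max\{z_j(i),0\}$, and its second with probability $\max\{-z_j(i),0\}$. In both cases the remaining mass goes to state $0$. The policy takes the first action with probability $q_l(\alpha_\pm)$, where $N=k$, $\alpha_+=2\pi/3$ and $\alpha_-=\pi/3$. Data at unreachable states are fixed arbitrarily.

Let $H=2Jk+2$, so that every agent is absorbed by time $H-1$. For $v\in[-1,1]^d$ and $|t|\le\beta$, put $r_{H-1}(i)=\tau tv_i/2$ for $i\in[d]$, and set all other defects to zero. Then $B\le\beta$. Realize this instance by (16), and denote its exploitability by $\mathrm{Expl}(p,v,t)$.

The agent makes one relevant decision, and cannot influence which one. By (1), the Gibbs variational formula and (17),

$$
\mathrm{Expl}(p,v,t)=\tau\sum_{j,\pm}\frac{1\pm\gamma_j(p)/2}{2J}\,\Lambda_{k,\alpha_\pm}\Big(\frac{t\,z_j\cdot v}2\Big). \tag{19}
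$$

Here the linear terms cancel because the $q_l(\alpha_\pm)$ average to $1/2$.

**Two indistinguishable instances.** The data before stage $H-1$ depend continuously on $p$, have a fixed zero pattern, and do not involve $(v,t)$. The data of stage $H-1$ do not involve $p$. This includes $\hat m_{H-1}$, because each $j$ has total weight $1/J$ and its two actions have equal average probability.

The memory before the last stage is therefore a continuous map from the unit sphere of $\mathcal H$ to $\mathbb R^n$, with $n<\dim\mathcal H$. By the Borsuk–Ulam theorem, it takes the same value at some pair $p,-p$. For this pair, the estimator's outputs agree for every $(v,t)$.

Choose $v$ with $|p(v)|=1$, and put $\zeta_j=\tanh(t\,z_j\cdot v/8)$. By (17) and (19),

$$
\Delta(t):=\frac{\mathrm{Expl}(p,v,t)-\mathrm{Expl}(-p,v,t)}\tau
=\frac1{2kJ}\sum_j\gamma_j(p)\log\frac{1+\zeta_j^k+\zeta_j^{2k}}{1-\zeta_j^k+\zeta_j^{2k}}.
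$$

With $\delta=\max_{t\in[-\beta,\beta]}|\Delta(t)|$, the estimator errs by at least $\tau\delta/2$ on one of these instances.

**The size of the difference.** By (18), the coefficient of $t^k$ in $\Delta$ has modulus

$$
\frac1{k(8e^2d)^k}\ge(100d)^{-k}.
$$

For complex $|t|\le2$ we have $|\zeta_j|\le\tan(1/4)<1/3$. So $\Delta$ is holomorphic there and bounded by one. Let $K=16dk$. By Cauchy's estimates, the degree-$K$ Taylor polynomial of $\Delta$ differs from $\Delta$ on $[-\beta,\beta]$ by at most $\sum_{n>K}(\beta/2)^n\le\beta^k2^{-K}$.

We now use Bernstein's growth inequality. A polynomial of degree at most $K$ that is bounded by $A$ on $[-1,1]$ is bounded by $A(b+\sqrt{1+b^2})^K\le Ae^{bK}$ inside the ellipse with foci $\pm1$ and minor semi-axis $b$. This ellipse contains the disc of radius $b$. Taking $b=k/K$ bounds the $k$-th coefficient by $A(eK/k)^k$. After rescaling the interval by $\beta$, this gives

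$$
\beta^k(100d)^{-k}\le(\delta+\beta^k2^{-K})(44d)^k.
$$

Since $2^{16d}\ge8800d^2$, it follows that $\delta\ge\frac12\beta^k(4400d^2)^{-k}$. As $k\ge2$, the error is at least

$$
\frac\tau4\Big(\frac\beta{4400d^2}\Big)^k\ge\tau\Big(\frac\beta{10^4S^2}\Big)^k.\qquad\square
$$
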